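# Support Recovery by Basic Matching Pursuit With Multiple Measurement Vectors Is Undecidable

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how far the performance of Basic Matching Pursuit with multiple measurement vectors (M-BMP) can be characterized. The data are noiseless combinations of $r$ columns of a dictionary, arithmetic is exact, and the question is whether the algorithm, left to run, ever selects a wrong column. It is known that it does not if the restricted isometry constant $\delta_{r+1}$ is below $1/\sqrt{r+1}$. We construct rational dictionaries with $\delta_{r+1}<1/\sqrt{r-\nu}$ on which M-BMP simulates a given Turing machine, where $\nu$ depends only on the machine. The question is therefore undecidable for one fixed dictionary and any fixed number of measurement vectors. So is termination under the rule that stops at $r+1$ distinct columns. The simulation also starts by itself from uncorrelated sources of equal power. On these dictionaries, the probability of never selecting a wrong column tends to zero or one as the number of Gaussian source vectors grows, and no algorithm can tell from the dictionary which limit holds.**

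## I. Introduction

Sparse solutions with a common support are sought in neuromagnetic imaging, array processing, and other applications that supply multiple measurement vectors (MMV). Cotter, Rao, Engan, and Kreutz-Delgado [1] developed three forward selection methods for this problem. The simplest, M-BMP, extends Matching Pursuit [2]. Unlike its orthogonal and order recursive relatives, M-OMP and M-ORMP, it may return to a column many times. In [1], it is stopped either at a given residual norm or at a given number of distinct columns. That paper notes that cycling can make the algorithm slow, suggests anticycling rules, and asks for a better analytical characterization of performance.

The known characterizations are of two kinds. The first is uniform in the coefficients. The exact recovery condition of [3] keeps Matching Pursuit inside the true support [4], and it extends to MMV [5]. It holds whenever $\delta_{r+1}<1/\sqrt{r+1}$ [6], and OMP can fail at $\delta_{r+1}=1/\sqrt r$ [7]. Davies and Eldar [8] showed that high rank alone does not relax the condition, by perturbing a bad coefficient matrix of rank one. The second kind treats random sources. With enough independent Gaussian source vectors, M-OMP succeeds under a restricted isometry bound that does not depend on $r$ [9], [10].

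In this paper, we show that M-BMP admits no such improvement, and that just beyond the uniform threshold it admits no exact computable recovery criterion at all. This holds for individual inputs and for Gaussian sources in the limit of many measurement vectors. The stopping rule based on distinct columns inherits the difficulty when the diversity is overestimated by one.

The closest earlier work known to us is that of Davis, Mallat, and Avellaneda [11], who showed that renormalized Matching Pursuit can be chaotic. Chaos does not imply undecidability, and their NP-hardness result concerns optimal approximation rather than the behavior of the algorithm. Our encoding of stacks by numbers is taken from the theory of piecewise affine computation [12]–[14]. Hardness of prediction is also known for Gaussian elimination with pivoting [15] and for the simplex method [16]. The difficulty here is that Matching Pursuit is governed by one symmetric matrix, so every transfer of information is accompanied by a transfer back. These reactions must be canceled exactly for the computation to survive indefinitely.

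Section II formulates the problem, and Section III states the results. In Section IV, we describe dictionaries on which M-BMP works in rounds. Section V gives the construction, and Section VI proves that it simulates the machine. Conclusions follow in Section VII.

## II. Problem Formulation

*Noiseless Model:* The dictionary $A$ is real and has unit norm columns $\mathbf a_i$. Its Gram matrix is $G=A^TA$. The $L$ measurement vectors are the columns of
$$B=A_SX,\qquad S=\{1,\dots,r\},\qquad X\in\mathbb R^{r\times L}.$$
The number of nonzero rows of $X$ is its diversity. We write $\|\cdot\|$ for the Euclidean and spectral norms. The constant $\delta_{r+1}$ is the largest norm of a principal submatrix of $G-I$ of order $r+1$.

*The Algorithm:* Let $R$ be the residual, initially $B$, and call the row vector $c_i=\mathbf a_i^TR$ the *correlation* of column $i$. An iteration of M-BMP selects an index $i$ that maximizes $\|c_i\|$ and replaces $R$ by $R-\mathbf a_ic_i$. Equivalently,
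$$c_j\leftarrow c_j-G_{ji}c_i\quad\text{for all }j. \tag{1}$$
The value of $c_i$ at its selection is the *amplitude*. Ties may be broken arbitrarily.

*Measure of Performance:* We say that M-BMP *errs* if, run without a stopping rule for as long as $R\ne0$, it selects a column outside $S$.

*Machines:* A machine has finitely many instructions and two stacks of bits. A stack $d_1\cdots d_\ell$, read from the top, has value
$$u=\sum_k 3d_k4^{-k}\in[0,\tfrac14]\cup[\tfrac34,1].$$
Instruction $q$ inspects a stack $i(q)$. Its successor is $q^+$ if $u_{i(q)}>1/2$ and $q^-$ otherwise. It then replaces each $u_i$ by $s_{qi}u_i+o_{qi}$. Each of these maps is the identity, a push $u\mapsto(u+3d_1)/4$, or a pop $u\mapsto4u-3d_1$ of a specified bit $d_1$.

An input is a self-delimiting word $w=1d_11d_2\cdots1d_k0$ placed on the first stack, with the second stack empty. We require that a bit be popped only when it is on top of its stack. The halting instruction is not the initial one, changes nothing, and is its own successor. By keeping the two halves of a tape on the stacks, with coded end markers, such machines simulate Turing machines with linear overhead.

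## III. MMV and the Limits of Recovery

We first record two positive statements, which are in substance known [3]–[6], [9].

*Lemma 1:*

1. *If $\delta_{r+1}<1/\sqrt{r+1}$, then M-BMP does not err for any $L$ and $X$.*
2. *If $\delta_{r+1}\le1/4$ and $\|XX^T/L-I\|\le1/2$, then M-OMP and M-ORMP find $S$ in $r$ iterations.*

*Proof:* See Appendix A.

*Theorem 1: From a machine one can compute an integer $\nu$ and, for each $r>\nu$, a number $\zeta_0>0$ and a rational dictionary with $r+1$ unit norm columns such that*
$$\|G-I\|<\frac1{\sqrt{r-\nu}}$$
*and the following hold for every $L$.*

*(a) To each input $w$ corresponds a vector $\mathbf x_w\in\mathbb Q^r$, which is a fixed rational affine function of the stack value of $w$. Suppose that $\|X-\mathbf x_wz\|\le\zeta_04^{-|w|}$ for a unit row vector $z\in\mathbb R^{1\times L}$. Then $X$ has diversity $r$, and M-BMP errs if and only if the machine halts on $w$.*

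*(b) Suppose that $\|XX^T/L-I\|\le\zeta_0$. Then M-BMP errs if and only if the machine halts on the input $0$.*

*In both cases, the first $r$ iterations select the $r$ columns of $S$.*

The proof occupies Sections IV–VI. The dictionary can be made overcomplete and of full row rank without changing the run or the bound on $\delta_{r+1}$ (Section V-C).

*Corollary 1: There is an absolute constant $\nu$ such that each $r>\nu$ has a fixed rational dictionary with $\delta_{r+1}<1/\sqrt{r-\nu}$ and the following property. For each fixed $L$, it is undecidable whether M-BMP errs on a given rational $X$ of diversity $r$ and rank $\min(r,L)$. Termination under the rule that stops at $r+1$ distinct columns is also undecidable. No computable function of $X$ bounds the length of the runs that do terminate.*

*Proof:* Apply Theorem 1(a) to a universal machine, and choose a rational matrix of full rank in the stated ball. The rule terminates exactly when the algorithm errs. A computable bound would decide this. □

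In particular, no anticycling procedure can always skip ahead to the next new column that M-BMP would select, or report that there is none.

*Corollary 2: Let $X$ have independent standard Gaussian entries, and let $p_L(A)$ be the probability that M-BMP does not err.*

1. *There is an absolute constant $\nu$ such that each $r>\nu$ has a dictionary with $\delta_{r+1}<1/\sqrt{r-\nu}$ and $p_L(A)\to0$ as $L\to\infty$.*
2. *Fix $\theta>1$. Given $r$ and a rational dictionary with $\delta_{r+1}\le\min(1/4,\theta/\sqrt r)$, no algorithm distinguishes $p_L(A)\to0$ from $p_L(A)\to1$.*

*Proof:* Since $XX^T/L\to I$ in probability, Theorem 1(b) applies with probability tending to one. For the first statement, use a machine that halts at once. For the second, take $r$ large compared with $\nu$ and reduce from the halting problem. □

On the dictionaries of the second statement, M-OMP and M-ORMP succeed with probability tending to one, by Lemma 1.

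These results concern runs that continue after $S$ has been visited. If M-BMP is stopped at the true diversity on our dictionaries, its outcome is decidable. Even then, it cannot be predicted in polylogarithmic parallel time with polynomially many processors unless NC = P.

*Corollary 3: For each $\delta>0$ there is a fixed rational dictionary with $\|G-I\|<\delta$ for which the following problem is P-complete, already for $L=1$: given rational coefficients, does M-BMP, stopped at their true diversity, return their support?*

*Proof:* See Appendix B.

## IV. Selection in Rounds

### A. A Two-Layer Gram Matrix

We divide $S$ into $N$ *primary* columns and a set of *relay* columns, and take
$$G_S=I-\begin{bmatrix}\mu F&\lambda P\\ \lambda P^T&0\end{bmatrix},\qquad \mu=\lambda^2,\qquad F=K+K^T,\qquad H=PP^T, \tag{2}$$
where $K$ is strictly lower triangular. The parameter $\lambda$ is chosen last, and $K$ and $P$ stay bounded as $\lambda\to0$. Unless stated otherwise, constants may depend on every parameter except $\lambda$. They never depend on $L$, the input, or the iteration.

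The *restricted algorithm* is M-BMP on the columns of $S$ alone. A *round* selects every primary column once, in some order $\pi$, and then every relay once. Let $(K_\pi)_{ij}=F_{ij}$ if $j$ precedes $i$ in $\pi$, and let it be zero otherwise. Thus $K_\pi+K_\pi^T=F$, and the natural order gives $K_\pi=K$.

*Lemma 2: Suppose that the relay correlations vanish and the primary correlations form a positive multiple of $W\in\mathbb R^{N\times L}$. Suppose also that the row norms of $W$ and $P^TW$ lie between two positive constants. For small $\lambda$, the restricted algorithm then performs a round. Column $i$ precedes column $j$ whenever $\|W_i\|-\|W_j\|$ exceeds a given positive constant. The round ends with zero relay correlations and with $W$ replaced by $\mu W^+$, where*
$$Y=W+\mu K_\pi Y,\qquad W^+=(H+K_\pi^T)Y. \tag{3}$$

*Proof:* Take the multiple to be one. While primary columns are being selected, an unselected one has correlation $W_i+O(\mu)$, a selected one has correlation $O(\mu)$, and a relay has correlation $O(\lambda)$. Each primary column is therefore selected once, in the stated order. By (1), the amplitudes are the rows of $Y$.

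The primary correlations are now $\mu K_\pi^TY$, and the relay correlations are $\lambda P^TY$. The relays are mutually orthogonal, and the primary correlations remain $O(\mu)$ while relays are selected. Each relay is therefore selected once. This adds $\mu PP^TY$ to the primary correlations. □

We call $Z=(I-\mu K)^{-1}W$ the *state* of the round and put
$$T=(I-\mu K)^{-1}(H+K^T),\qquad V=(I-\mu K)^{-1}(K-K_\pi)Y.$$
Since $K_\pi^T-K^T=K-K_\pi$, the recursion (3) becomes
$$Y=Z-\mu V,\qquad Z^+=T(Z-\mu V)+V. \tag{4}$$
A round in the natural order thus applies the linear map $T$. Departures from that order supply the nonlinearity.

### B. Prescribing the Linear Map

*Lemma 3: Let $T$ be an $N\times N$ matrix over $\mathbb Q(\mu)$ with no pole at zero. For small $\mu$, there is a unique strictly lower triangular $K$ for which $H=(I-\mu K)T-K^T$ is symmetric. Both matrices are over $\mathbb Q(\mu)$ with no pole at zero, and at $\mu=0$,*
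$$H_{ij}=T_{ij}\quad(i\ge j),\qquad K_{ij}=T_{ji}-T_{ij}\quad(i>j). \tag{5}$$
*Suppose further that, for a given small $\mu>0$, a trailing principal block of $(I-\mu T)^{-1}$ is a nonzero multiple of $I-\mu K_0$, with $K_0$ strictly lower triangular. Then the same block of $K$ is exactly $K_0$.*

*Proof:* Symmetry of $H$ is the linear equation
$$K-K^T-\mu(KT-T^TK^T)=T^T-T.$$
At $\mu=0$, the left side is a bijection from strictly lower triangular to skew-symmetric matrices. This gives (5), and Cramer's rule gives the claims for small $\mu$.

The matrix $(I-\mu K)(I-\mu T)=I-\mu(K+K^T+H)$ is symmetric, and so is its inverse. Let $K_1$ be the trailing block of $K$. Because $(I-\mu K)^{-1}$ is lower triangular, the trailing block of that inverse is a nonzero multiple of $(I-\mu K_0)(I-\mu K_1)^{-1}$. This product is symmetric and unit lower triangular. It is therefore the identity. □

### C. Gates

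The last $2d$ primary columns will form $d$ consecutive pairs, called *gates*. We will arrange that the trailing block of $K$ is
$$K_0=I_d\otimes\begin{bmatrix}0&0\\f&0\end{bmatrix},\qquad f=\frac1{100d}.$$
Suppose that $\pi$ differs from the natural order only by exchanging the two columns of some gates. We call those gates *open* and let $\Pi$ be the coordinate projection of $\mathbb R^{2d}$ onto them. Then $V$ vanishes outside the gates, and on the gates
$$V_{\rm gates}=\Theta\,\Pi Z_{\rm gates},\qquad \Theta=I_d\otimes\begin{bmatrix}\mu f^2&-f\\f&0\end{bmatrix}. \tag{6}$$
Indeed, substituting $Y=Z-\mu V$ in the definition of $V$ gives $(I-\mu K_\pi)V=(K-K_\pi)Z$, which splits into $2\times2$ systems. Note that $\Theta$ is invertible, also at $\mu=0$.

## V. Construction of the Dictionary

### A. One Step of the Machine

Each instruction $q$ receives three gates $(q,1)$, $(q,2)$, and $(q,3)$. We number them $1,\dots,d$ so that the last is gate 1 of the halting instruction. Gate $j$ has the *carrier* $(\kappa_j,\kappa_j-1)$, where $\kappa_j=5(d+1-j)$. Let $\kappa\in\mathbb R^{2d}$ collect these pairs.

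For a vector $e$ indexed by instructions and $u\in\mathbb R^2$, define $E(e,u)\in\mathbb R^{2d}$ by the pairs
$$\left(0,\ \tfrac23(2e_q+u_i)\right)\text{ at }(q,i),\ i=1,2,\qquad \left(0,\ \tfrac25(2e_q+u_{i(q)})\right)\text{ at }(q,3).$$
The configuration with instruction $q$ and stack values $u$ is encoded by $g=E(\mathbf 1_q,u)$, where $\mathbf 1_q$ is a coordinate vector.

Sorting the entries of $\kappa+g$ in decreasing order opens $(q,1)$ and $(q,2)$. It opens $(q,3)$ exactly when $u_{i(q)}>1/2$, and it makes no other change to the natural order. Any two entries differ by at least $1/10$.

We now define a linear map $\Omega$ on $\mathbb R^{2d}$. From a vector with pairs $(y_j,y_j')$, form
$$\sigma_j=y_j/\kappa_j,\qquad \xi_j=y_j'-(\kappa_j-1)\sigma_j.$$
Its image under $\Omega$ is $E(e',u')$, where
$$\begin{aligned}
u_i'&=\sum_q\left[s_{qi}\left(\tfrac32\xi_{(q,i)}-2\sigma_{(q,i)}\right)+o_{qi}\sigma_{(q,i)}\right],\\
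e'&=\sum_q\left[\sigma_{(q,3)}\mathbf 1_{q^+}+(\sigma_{(q,1)}-\sigma_{(q,3)})\mathbf 1_{q^-}\right].
\end{aligned} \tag{7}$$
Let $g$ encode a configuration, and let $\Pi$ select the gates that it opens. For the vector $\Pi(\kappa+g)$, the number $\sigma_j$ is the indicator that gate $j$ is open, and at an open gate $\xi_j$ is the second entry of $g$. Hence $\Omega\Pi(\kappa+g)$ encodes the next configuration.

### B. The Matrix $T$

There are $N=10d+3$ primary columns. In their natural order, they are one *clock*, $8d$ *memory* columns, two *starters*, and the $2d$ gate columns. We describe a state by the *coordinates*
$$h\in\mathbb R,\qquad \alpha,\beta,g\in\mathbb R^{2d},\qquad \rho\in\mathbb R^{4d},\qquad b\in\mathbb R^2.$$
For $L>1$, each scalar is replaced by a row vector. Let $m_1,\dots,m_{8d}$ list the quantities $\rho_i\pm(\alpha,\beta)_i$. The invertible change of variables is
$$\begin{aligned}
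Z_{\rm clock}&=h,& Z_{{\rm memory},k}&=\varepsilon(\kappa_k'h+\Lambda^{8d+1-k}m_k),\\
Z_{\rm starters}&=\varepsilon(\kappa''h+b),& Z_{\rm gates}&=\varepsilon(\kappa h+g),
\end{aligned} \tag{8}$$
where $\kappa''=(5d+10,\,5d+5)^T$, $\Lambda$ is large, and $\varepsilon$ is small. Given $\Lambda$, we choose the $\kappa_k'$ so that, for $h=1$ and all $|m_k|\le5d+1$, the memory entries divided by $\varepsilon$ exceed $5d+11$ and decrease by at least one from each to the next.

Put
$$\Gamma_2=\Omega\Theta^{-1},\qquad \Gamma_1=\tfrac14I-(1+\tfrac\mu4)K_0-\mu\Gamma_2.$$
For a parameter $0<\tau\le1/16$, consider the recursion
$$\begin{aligned}
\beta^+&=g-\alpha-\mu v,& \alpha^+&=\Gamma_1\beta^++\Gamma_2\beta,& g^+&=\alpha^++v,\\
h^+&=h,& \rho^+&=\rho/2,& b^+&=\tau b.
\end{aligned} \tag{9}$$
Let $T_0$ be the matrix, acting on $Z$, of (9) with $v=0$. By (6), the recursion (4) for $T_0$ is exactly (9) with
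$$v=\Theta\,\Pi(\kappa h+g). \tag{10}$$

One more term is needed to start the computation from uncorrelated sources. Let $v_0$ be the value of (10) for $h=1$ and the initial configuration on input $0$. Let $y_*$ be the state with coordinates
$$h=1,\qquad g=\alpha=-\kappa,\qquad \beta=v_0,\qquad \rho=0,\qquad b=-\kappa''.$$
Its clock and memory entries are positive and strictly decreasing, and its other entries vanish. Let $\psi\in\mathbb R^N$ equal $(5d+5,\,-5d-10)$ on the starters and zero elsewhere. For a large parameter $\eta$, we set
$$T=T_0+\eta\,y_*\psi^T. \tag{11}$$
The added term is strictly upper triangular. Also $\psi^Ty_*=0$ and $\psi^TT=\tau\psi^T$.

Lemma 3 now defines $K$ and $H$. Two properties must be checked.

*The trailing block of $K$ is $K_0$.* Take a state supported on the gates. By (9), the maps $T$ and $T^2$ multiply its gate part by $\Gamma_1$ and $\Gamma_2$, and $T^3$ annihilates it. The trailing block of $(I-\mu T)^{-1}$ is therefore
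$$I+\mu\Gamma_1+\mu^2\Gamma_2=(1+\tfrac\mu4)(I-\mu K_0),$$
and Lemma 3 applies.

*The matrix $H$ is positive definite.* It suffices to check this at $\mu=0$, where (5) holds and $H$ does not depend on $\eta$. The diagonal of $T$ is then $1$ on the clock, $1/8$ or $1/4$ on the memory, $\tau$ on the starters, and $1/4$ on the gates. Below the diagonal, the clock column is $O(\varepsilon)$ and the memory columns are $O(1/\Lambda)$. The only other nonzero entries there are one entry $-f$ in each gate. Thus $H$ is strictly diagonally dominant if $\Lambda$ is large and then $\varepsilon$ is small.

### C. The Relays and the Wrong Column

A rational positive definite matrix of order $N$ has a rational factorization $P'P'^T$ with $4N$ columns. This follows from symmetric Gaussian elimination and the four-square theorem. Rational orthogonal matrices are dense in the orthogonal group, so the first row of $P'$ can also be made as nearly constant and positive as we wish.

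The matrix $P$ has three kinds of columns.

1. There are $J\ge2$ *bulk* columns, each equal to $\chi\mathbf 1_1$.
2. There is one *flag* column, equal to $\chi\mathbf 1_N/(10\varepsilon)$.
3. Subtract the outer products of these columns from $H$, and factor the remainder as $P'P'^T$. Replace each of the $4N$ columns of $P'$ by $n_0^2$ copies scaled by $1/n_0$. We call the resulting columns *ordinary*.

We take $\chi>0$ small enough that the remainder is positive definite with first diagonal entry above $1/2$. We may then assume that the entries in the first row of $P'$ are at least $1/(4\sqrt N)$. All entries of $P'$ are at most 2 in absolute value, and $\operatorname{tr}H\le2N$. With $n_0^2>4N/\tau$ and $\chi$ small, we have $PP^T=H$ and
$$\|P\mathbf 1_j\|^2<\tau/2\quad\text{for every relay }j. \tag{12}$$

This defines $G_S$ by (2). Column $r+1$ has inner product $(1-\gamma/2)/J$ with each bulk relay, $\gamma$ with the flag, and zero with the rest of $S$, where $\gamma=1/(2J)$. A column that averages many others in this way also underlies the example of [7].

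Put $\nu=N+4Nn_0^2+2$ and $J=r-\nu+1$. Then $|S|=r$, and for small $\lambda$,
$$\|G-I\|\le\sqrt{1/J+\gamma^2}+O(\lambda)<\frac1{\sqrt{J-1}}=\frac1{\sqrt{r-\nu}}.$$
In particular, $G$ is positive definite, so $G=A^TA$ for a rational $A$.

To obtain an overcomplete dictionary, replace each row of $A$ by $k^2$ copies scaled by $1/k$, and append an identity matrix. The new columns have correlations of norm at most $\|R\|_F/k$. Some old column has correlation norm at least a fixed multiple of $\|R\|_F$. For large $k$, the new columns are never selected, and the strict bound on $\delta_{r+1}$ persists.

*Lemma 4: Consider a round that satisfies the hypotheses of Lemma 2, and put $h=Z_1$ and $\phi=Z_N/(10\varepsilon)$. For small $\lambda$, the following hold for the unrestricted algorithm.*

1. *If $\|\phi\|\le0.48\|h\|$ or $\|\phi\|\ge2\|h\|$, then column $r+1$ is not selected in this round.*
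2. *If $\|\phi\|\le0.7\|h\|$ and $\langle\phi,h\rangle\ge0.52\|h\|^2$, then it is selected in this round.*

*Proof:* Until the algorithm errs, the residual lies in the range of $A_S$. Since $G_S^{-1}=I+O(\lambda)$,
$$c_{r+1}=\sum_{i\in S}G_{r+1,i}\,c_i+O(\lambda)\max_{i\in S}\|c_i\|. \tag{13}$$
This is negligible while primary columns are being selected.

During the relay phase, measure correlations in units of $\lambda\chi$ and ignore errors of order $\lambda$. An unselected bulk relay has correlation $h$, and the unselected flag has correlation $\phi$. If $J'$ bulk relays remain, then (13) equals $(1-\gamma/2)(J'/J)h$, plus $\gamma\phi$ if the flag remains.

Suppose that the flag remains. If $\|\phi\|\ge2\|h\|$ or $J'=0$, the norm of (13) is at most $\frac34\|\phi\|$. If $\|\phi\|\le0.48\|h\|$ and $J'>0$, it is at most $(1-0.02\gamma)\|h\|$. Once the flag has been selected, the norm is at most $(1-\gamma/2)\|h\|$ for $J'>0$ and is negligible for $J'=0$. In every case an unselected relay is preferred, which proves the first statement.

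In the second statement, the flag is still unselected when the first bulk relay attains the maximum over $S$. At that moment (13) has norm at least $(1+0.02\gamma)\|h\|$. Column $r+1$ is therefore selected then, if not earlier. □

### D. Parameter Selection

All parameters are rational and are chosen in the order given in Table I. In particular, $\nu$ is fixed before $r$.

TABLE I. Order in Which the Parameters Are Chosen

| Parameter | Purpose |
|---|---|
| $\Lambda$ large, then $\kappa'$ | Diagonal dominance and the order of the memory columns |
| $\zeta$ small | Tracking radius in Lemma 5 |
| $\tau$ small, then $n_0$ large | Start-up error in Section VI-D, and (12) |
| $\varepsilon$ small | Dominance of the clock and positivity of $H$ |
| $J$ given, then $\chi$ small | Bulk and flag relays |
| $\eta$ large | Start-up from uncorrelated sources |
| $\lambda$ small, then $\zeta_0$ small | Lemmas 2–5 and Theorem 1 |

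Each requirement follows from finitely many norm bounds on known matrices and their inverses, taken over finitely many orders $\pi$. None depends on the outcome of the computation. The parameters can therefore be computed from the machine and $r$.

## VI. Simulation of the Machine

### A. The Ideal Trajectory

Suppose that (9) is applied once with a value $v$ and then twice with $v=0$. After the first application, $g-\alpha=v$. After the second, $\beta=v$ and $g=\alpha$. After the third, $\beta=0$ and $g=\alpha=\Gamma_2v$. By (10), the three applications give exactly
$$g\ \longmapsto\ \Omega\,\Pi(\kappa h+g), \tag{14}$$
whatever the initial values of $\alpha$ and $\beta$.

For an input $w$, let $\bar Z^0$ have $h=1$, zero $\beta,\rho,b$, and $g=\alpha$ equal to the encoding of the initial configuration. Define $\bar Z^t$ by (9) and (10). In round $3k$, open the gates of the $k$th configuration, and in the other rounds open none. By (14) and Section V-A, $\bar Z^{3k}$ encodes the $k$th configuration.

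The entries of $v$ are at most $f(5d+1)+O(\mu)$ in absolute value. In the two intermediate rounds, $g$ equals $v+O(\mu)$ and $\Gamma_1v+O(\mu)$, and all entries of $g$, $\alpha$, and $\beta$ are below $1/10$ in absolute value. Together with (8), this gives the following for every $t$.

- The coordinates of $\bar Z^t$ are bounded by an absolute constant.
- The entries of $\bar Z^t$ are at least $3\varepsilon$ and differ by at least $\varepsilon/10$. Sorting them gives exactly the order prescribed for round $t$.
- The number $\phi=\bar Z^t_N/(10\varepsilon)$ lies in $[8/15,3/5]$ if $t=3k$ and the $k$th configuration is halting. Otherwise, it lies in $[0.39,7/15]$.

### B. Stability of the Trajectory

*Lemma 5: There is a constant $\zeta>0$, depending only on the machine, $\Lambda$, and $\kappa'$, with the following property. Suppose that the relay correlations vanish and that, after a positive rescaling, the coordinates of the state $Z$ are within $\zeta4^{-|w|}$ of those of $\bar Z^{t_0}z$. Here $z$ is a unit row vector and $t_0\le3$. Suppose also that $\eta\|\psi^TZ\|\le\zeta4^{-|w|}$. Number the following rounds from $t_0$. If the machine halts on $w$ after $k$ steps, then M-BMP errs in round $3k$. If it does not halt, then M-BMP does not err.*

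*Proof:* Fix the open gates to be those of the ideal trajectory. Then (9) and (10) define a linear recursion in the coordinates. Let $\Phi(t,s)$ be its transition matrix from round $s$ to round $t$. We claim that
$$\|\Phi(t,s)\|\le C\,4^{|w|+s}\qquad(t\ge s). \tag{15}$$
Throughout this proof, $C$ denotes constants that depend only on the machine, $\Lambda$, and $\kappa'$.

A single round has norm at most $C$, so we may assume that $s$ is a multiple of three. Any initial vector is a multiple of the bounded ideal solution plus a vector with $h=0$. Consider the latter. The coordinates $\rho$ and $b$ decay and affect nothing else.

After one application of (14), the first entry of every pair of $g$ is zero. All $\sigma_j$ in (7) vanish from then on, so after a second application $g=E(0,u)$ for some $u$. Each further application multiplies $u_i$ by the slope $s_{qi}$ of the current instruction. A product of consecutive slopes is $4^{\ell-\ell'}$, where $\ell$ and $\ell'$ are the earlier and later lengths of stack $i$. Since $\ell\le|w|+s/3+2$ and $\ell'\ge0$, the claim follows.

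As long as the actual rounds have the ideal orders, the actual state obeys this same recursion, with the additional term $\eta y_*\psi^TZ$ from (11). The row vector $\psi^TZ$ is multiplied by $\tau$ in each round, and the coordinates of $y_*$ are bounded by $C$. By (15), the coordinates therefore differ from those of $\bar Z^tz$ by at most
$$C\zeta\Big(1+\sum_{s\ge0}(4\tau)^s\Big)\le3C\zeta.$$

Choose $\zeta$ small enough that such a difference preserves the order of the row norms, with gaps of at least $\varepsilon/20$. We also require that $\|\phi\|\ge0.3$, and that the second case of Lemma 4 hold in halting rounds and the first case in all others. By (8), this choice does not depend on $\varepsilon$.

All rows of $Z$ other than $h$ have norm at most $C\varepsilon$. Hence, for small $\varepsilon$, the rows of $P^TZ$ at the ordinary relays are bounded away from zero. The remaining rows are $\chi h$ and $\chi\phi$. Since $W=Z+O(\mu)$, Lemma 2 shows that the next round takes place and has the ideal order. Induction and Lemma 4 complete the proof. □

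### C. Encoded Inputs

*Proof of Theorem 1(a):* Put $W^0=(I-\mu K)\bar Z^0$ and
$$\mathbf x_w=G_S^{-1}\begin{bmatrix}W^0\\0\end{bmatrix}=\begin{bmatrix}W^0+O(\mu)\\ \lambda P^TW^0+O(\lambda^3)\end{bmatrix}.$$
This vector is affine in the stack value of $w$, and its entries are bounded away from zero uniformly in $w$.

For $X=\mathbf x_wz$, Lemma 5 applies with $t_0=0$. Round 0 is completed, since the initial instruction is not halting. The comparisons used to establish this have margins independent of $w$.

Now perturb $X$ by at most $\zeta_04^{-|w|}$. Along any sequence of $r$ selections, this changes the correlations by at most a constant times that amount. For small $\zeta_0$, round 0 is therefore still completed with the same primary order, and it ends with zero relay correlations. Lemma 5 then applies with $t_0=1$. The rows of $X$ remain nonzero. □

### D. Uncorrelated Sources

*Proof of Theorem 1(b):* Take $\zeta_0\le\lambda^3$, and rescale $X$ so that its rows $x_i$ have Gram matrix $I+O(\lambda^3)$. We show that an initial sweep and two rounds bring the state close to a matrix of rank one to which Lemma 5 applies.

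*Initial Sweep:* Suppose that some primary columns have been selected once, and let $U$ be the set of the others. By (1) and (2), for $i\in U$,
$$c_i=x_i-\lambda\sum_{j\text{ relay}}P_{ij}x_j-\mu\sum_{k\in U}F_{ik}x_k+O(\lambda^3).$$
Since $F_{ii}=0$, this gives $\|c_i\|^2=1+\mu H_{ii}+O(\lambda^3)$. For a relay $j$,
$$c_j=x_j-\lambda\sum_{i\in U}P_{ij}x_i-\mu\sum_{i\notin U}\ \sum_{j'\text{ relay}}P_{ij}P_{ij'}x_{j'}+O(\lambda^3),$$
and hence
$$\|c_j\|^2=1+\mu\sum_{i\in U}P_{ij}^2-2\mu\sum_{i\notin U}P_{ij}^2+O(\lambda^3).$$

We have $H_{ii}\ge\tau+O(\mu)$, and selected columns have correlations $O(\lambda)$. By (12), all primary columns are therefore selected first. Each relay $j$ is then selected once, with amplitude $x_j+O(\lambda)$. Throughout the sweep, (13) gives
$$\|c_{r+1}\|\le\sqrt{1/J+\gamma^2}+O(\lambda)\le\tfrac34+O(\lambda),$$
so column $r+1$ is not selected. The sweep ends with zero relay correlations and with primary correlations $\lambda W^0$, where
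$$W^0=PX_{\rm relays}+O(\lambda),\qquad W^0(W^0)^T=H+O(\lambda).$$

In the next two steps, we evaluate $H$, $K$, and $T$ at $\mu=0$ and omit terms $O(\lambda)$. This is permitted because $\lambda$ is chosen last. The symbol $O_*(1)$ denotes a term bounded independently of both $\eta$ and $\lambda$.

*First Round:* The matrix $H$ is positive definite, and the columns of $P$ are bounded away from zero, so Lemma 2 applies. The starters have row norm $\sqrt\tau$, and all other rows have norm at least $1/\sqrt8$. The starters are therefore selected last. Also $\|h\|=1$ and $\|\phi\|=1/(20\varepsilon)>2$, so Lemma 4 excludes column $r+1$.

By (5), the entries of $F$ that depend on $\eta$ join a starter to the clock or to a memory column. Since the starters come last, (3) gives
$$W^1=\eta\,y_*z_0+O_*(1),\qquad z_0=\psi^TW^0,\qquad \|z_0\|^2=\tau\|\psi\|^2. \tag{16}$$
The starter rows of $H+K_\pi^T$ are those of $T$, so $\psi^TW^1=\tau z_0$. Every row of $W^1$ is bounded away from zero, because $H+K_\pi^T$ has positive diagonal and $W^0$ has Gram matrix $H$.

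*Second Round:* For large $\eta$, (16) shows that the ordinary and bulk rows of $P^TW^1$ are bounded away from zero. So is the flag row, which is a multiple of the last row of $W^1$. Lemma 2 applies again. The clock and memory columns are selected in their natural order, ahead of the starters and gates. Moreover, $\|\phi\|/\|h\|\to0$ as $\eta\to\infty$, so column $r+1$ is again excluded.

Among the starters and gates, the only nonzero entries of $F$ lie within gates. Hence $(K-K_\pi)W^1$ is $O_*(1)$ and is supported on the gates. From (4), (11), and (16),
$$W^2=\eta\,(T_0y_*+\tau y_*)z_0+O_*(1),\qquad \psi^TW^2=\tau^2z_0.$$

By (9), the state $T_0y_*$ has $h=1$, $\beta=0$, $\rho=0$, $b=-\tau\kappa''$, and $g=\alpha=\Gamma_2v_0$. Apart from $b$, it is the ideal state $\bar Z^3$ for the input $0$.

Divide the actual state by $\eta\|z_0\|$, and put $z=z_0/\|z_0\|$. Its coordinates differ from those of $\bar Z^3z$ by at most
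$$C\tau+O_*(1)/\eta+O(\lambda),$$
where $C$ depends only on the machine. In addition, $\eta\|\psi^TZ\|=\tau^2+O(\lambda)$. Choosing $\tau$, $\eta$, and $\lambda$ in the order of Table I makes both quantities smaller than $\zeta/4$. Lemma 5 with $t_0=3$ completes the proof. □

## VII. Conclusion

We have shown that M-BMP can carry out arbitrary computations on nearly orthonormal dictionaries. Below $\delta_{r+1}=1/\sqrt{r+1}$, it never leaves the true support. Under the slightly weaker bound $1/\sqrt{r-\nu}$, whether it does so is undecidable. Arbitrarily many independent Gaussian source vectors do not move this threshold to leading order, although they allow a constant bound for M-OMP and M-ORMP. In our examples, the reason is that M-BMP itself drives a well-conditioned residual close to rank one.

The dictionaries are specially built, and the undecidability statements require exact arithmetic and runs of unbounded length. They do not describe typical dictionaries. It remains open whether Theorem 1(b) has a counterpart for a small fixed number of Gaussian source vectors, and how few columns suffice for Corollary 1.

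## Appendix A: Proof of Lemma 1

Write $\delta=\delta_{r+1}$. For $j\notin S$, put $\mathbf p=A_S^\dagger\mathbf a_j$. The vectors $(-\mathbf p,1)$ and $(\mathbf p,0)$ are orthogonal with respect to the Gram matrix of $S\cup\{j\}$. Therefore
$$\|\mathbf p\|^2\le\delta\|\mathbf p\|\sqrt{1+\|\mathbf p\|^2}.$$
If $\delta<1/\sqrt{r+1}$, this gives $\|\mathbf p\|^2<1/r$ and hence $\|\mathbf p\|_1<1$. For a nonzero residual in the range of $A_S$, we have $c_j=\sum_{i\in S}p_ic_i$. Thus $\|c_j\|<\max_{i\in S}\|c_i\|$, which proves the first statement.

For the second, suppose that all selections so far are correct, and let $U\subseteq S$ be the unselected part. The correlations on $U\cup\{j\}$ are obtained by applying a Schur complement of the Gram matrix to $X_U$, extended by a zero row. This complement is within $\delta$ of the identity. Hence
$$\|c_i\|\ge\sqrt{L/2}-\delta\sqrt{3L/2}\quad(i\in U),\qquad \|c_j\|\le\delta\sqrt{3L/2}.$$
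M-OMP compares these norms directly. M-ORMP first divides them by numbers in $[\sqrt{1-\delta},1]$. For $\delta\le1/4$, both prefer a column of $U$. □

## Appendix B: Proof of Corollary 3

Take a machine that halts within $k=\operatorname{poly}(|w|)$ steps on the positive instances of the circuit value problem [17] and never halts on other inputs. Apply Theorem 1 with $r$ large enough that $\|G-I\|<\delta$, and add one column orthogonal to all the others.

Use the coefficients $\mathbf x_w$ on $S$ and $2^{-C(k+1)}$ on the added column, so that the diversity is $r+1$. The amplitudes in round $t$ are at least a constant times $\lambda\mu^t$. For a large fixed integer $C$, the added column is therefore not selected in rounds $0,\dots,3k$.

If the machine halts, the wrong column is the next new column after those of $S$. Otherwise, the correlations on $S$ tend to zero, and the added column is the next new one. The coefficients are computable in logarithmic space, since $\mathbf x_w$ is a fixed affine function of a base-four fraction read from $w$. As P is closed under complement, the problem is P-hard.

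For membership in P, note that the dictionary is fixed and has independent columns. Each iteration reduces $\|R\|$ by a fixed factor. While a column of the true support remains unselected, $\|R\|$ is at least a fixed multiple of the absolute value of its coefficient. The run thus has polynomial length, and by (1) the bit lengths grow at most linearly with the number of iterations. □
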